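# How Many Correlations Does a Standard Error Need? Designs for Combined Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the correlations among empirical moments are unknown, the standard error of an estimator can only be bounded. We ask how many correlations, and which ones, must be learned to bring the sharp bounds within $\varepsilon$ of each other, whatever their values turn out to be. Suppose that every moment contributes less than half of the worst-case standard error. For every such vector of contributions, we determine the required number up to constant factors in the number and in $\varepsilon$. The constants depend only on the margin below one half. One formula governs a fixed list of pairs, and another governs the expected width when pairs are drawn at random. Up to such constants, choosing pairs sequentially does no better than drawing them at random, and a fixed list costs at most the $3/2$ power of a random one. The exponent $3/2$ is sharp. For many equal contributions and at most $d\ge3$ correlations per moment, we also find the exact minimax excess of the upper bound over the truth.

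## 1 Introduction

Estimators in economics often draw on moments from several data sources. Each source supplies the variances of its own moments. A correlation between moments from different sources takes additional work, such as linking records, obtaining restricted files, or replicating two studies jointly. With $p$ moments there are $p(p-1)/2$ correlations, and a researcher may be able to afford only some of them.

Without these correlations the standard error is partially identified. Cocci and Plagborg-Møller (2025) give its sharp upper bound; see also Vohra (2025). Cha, Sasaki, and Tan (2026, hereafter CST) give the sharp lower bound. They show that it is zero exactly when the marginal contributions of the moments can close into a polygon, and they use a semidefinite program to incorporate any correlations that happen to be known. When the lower bound is near zero and the upper bound is large, their decision tree advises seeking more correlation information.

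This paper asks what following that advice costs. We treat the set of known correlations as a design and look for the smallest design that makes the bounds tight. A design may be a fixed list of pairs, a list drawn at random, or a sequential rule that reacts to the values already found. In all three cases the bounds contain the true standard error with certainty. Randomization affects only their width, which we then measure in expectation.

We obtain three sets of results. First, we characterize the cost for each vector of contributions that satisfies the polygon condition strictly. The characterization holds up to constant factors in the cost and the width, which depend only on the slack in that condition. For randomized designs the cost is explicit, and no sequential rule improves on it beyond these factors. The design that attains it learns all correlations among the leading moments and ignores the smallest moments. It gives each intermediate moment a number of links roughly proportional to the $2/3$ power of its contribution.

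Second, under the same condition and up to the same kind of factors, we find the largest possible value of randomization. If a sequential rule succeeds with $m$ correlations, then a fixed list of order $m^{3/2}$ succeeds. For some contributions no shorter list does.

Third, we solve the symmetric case exactly. Suppose that the contributions are equal, that each moment enters at most $d\ge3$ learned correlations, and that $p\to\infty$. As a fraction of the diagonal-only upper bound, the minimax excess of the upper bound over the truth is
$$\frac{2(d-1)^{1/4}}{1+\sqrt{d-1}}\quad\text{for fixed designs},\qquad \frac1{\sqrt{d+1}}\quad\text{for randomized or sequential designs}.$$
To bring this fraction down to one half, a fixed design needs 195 correlations per moment and a randomized design needs 3. The slow fourth-root rate is tied to the polygon condition. It disappears once one moment contributes at least half of the total.

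The paper is related to two other lines of work. G'Sell, Shen-Orr, and Tibshirani (2013) compute bounds over the completions of a partially identified covariance matrix, and they name the design of the observation pattern as a direction for further work. In numerical linear algebra, the closest paper is Bhattacharjee et al. (2024). They approximate any bounded positive semidefinite matrix to spectral error $\eta p$ from a fixed set of $O(p/\eta^2)$ entries. With $\eta=\varepsilon^2$, this implies the order of our fixed-design upper bound in the case of equal contributions. Their matching lower bound applies only to sparse approximating matrices. When the entries may be used in any way, as they are by sharp bounds, their lower bound has order $p/\eta$. Random column sampling achieves that smaller order up to logarithms, with some probability of failure (Musco and Musco, 2017). Our lower bounds allow any use of the entries, and they match the upper bounds weight vector by weight vector. This style of guarantee, and a trimmed $2/3$-norm, also appear in the work of Valiant and Valiant (2017) on distribution testing. Borrowed proof techniques are credited where they are used.

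Section 2 sets up the design problem. Sections 3 and 4 treat fixed designs and then randomized and sequential designs. Section 5 gives the exact constants, Section 6 works through examples, and Section 7 concludes. The appendix contains all proofs.

## 2 The Framework

We use the notation of CST. A scalar estimator is asymptotically linear in $p\ge2$ empirical moments, with loadings $\ell_j$ and marginal standard deviations $s_j$. The *contribution* of moment $j$ is $z_j=|\ell_j|s_j$. After dropping zeros and relabeling,
$$z_1\ge z_2\ge\cdots\ge z_p>0,\qquad Z=\sum_{j=1}^p z_j .$$
The asymptotic standard deviation, which we call the standard error, is
$$\sigma(T)=(z'Tz)^{1/2},$$
where $T$ is the correlation matrix of the moments, adjusted for the signs of the loadings. The vector $z$ is known and $T$ is not. Theorem 3.1 of CST states that, over all correlation matrices,
$$\min_T\sigma(T)=\max\Big\{z_1-\sum_{j\ge2}z_j,\,0\Big\}\qquad\text{and}\qquad\max_T\sigma(T)=Z. \tag{1}$$

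Let $G$ be a graph on $\{1,\dots,p\}$ whose edges, or *links*, are the pairs with known correlation. Let $\underline\sigma(G,T)$ and $\overline\sigma(G,T)$ be the minimum and maximum of $\sigma(\tilde T)$ over the correlation matrices $\tilde T$ that agree with $T$ on $G$. The *width* is $\overline\sigma(G,T)-\underline\sigma(G,T)$. The *excess* is $\overline\sigma(G,T)-\sigma(T)$, which measures how conservative worst-case inference is.

A design with budget $m$ produces a graph that always has at most $m$ edges. A *fixed* design is a single graph. A *randomized* design is a random graph whose distribution does not depend on $T$. A *sequential* design picks pairs one at a time, possibly at random, using the correlations already revealed. Designs may depend on $z$.

Let $N_{\rm fix}(\varepsilon)$, $N_{\rm ran}(\varepsilon)$, and $N_{\rm seq}(\varepsilon)$ be the smallest budgets with which a design of each type has expected width at most $\varepsilon$ for every $T$. Then
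$$N_{\rm seq}(\varepsilon)\le N_{\rm ran}(\varepsilon)\le N_{\rm fix}(\varepsilon).$$

**Example 1.** Suppose that several moments come from each source, with known covariances within sources. Let $j$ index sources, and let $z_j$ be the standard deviation of the part of the linear expansion that source $j$ supplies. A link then stands for the work of finding the correlation between two such parts. ▲

**Example 2.** Suppose that the contributions are equal. Split the moments into two or more blocks of equal size and learn all correlations within blocks. As a fixed design this guarantees nothing. The moments could be perfectly correlated within blocks and cancel across blocks, so that $\sigma(T)=0$ and $\overline\sigma(G,T)=Z$. Section 5 shows that the same design has asymptotically minimax excess when the blocks are drawn at random. ▲

Our general lower bounds use the following condition.

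**Assumption 1.** $\gamma:=z_1/(z_2+\cdots+z_p)<1$.

This is the strict form of the polygon condition, under which the lower bound in (1) is zero. We write $\beta=\sqrt{1-\gamma^2}$. If no moment contributes more than $Z/3$, then $\beta\ge\sqrt3/2$.

Finally, let $p_\varepsilon$ be the smallest integer $r\ge0$ with $\sum_{j>r}z_j\le\varepsilon$. The moments after $p_\varepsilon$ together move the standard error by at most $\varepsilon$. Empty sums are zero throughout.

## 3 Fixed Designs

Let $t_\varepsilon(d)=\sum_{d<i\le p_\varepsilon}z_i$, and define
$$\Phi(\varepsilon)=\min\Big\{\sum_{j\le p_\varepsilon}d_j\ :\ d_j\in\{1,2,\dots\},\quad \sum_{j\le p_\varepsilon}\frac{z_j\,t_\varepsilon(d_j)}{\sqrt{d_j}}\le\varepsilon^2\Big\}. \tag{2}$$
The choice $d_j=p_\varepsilon$ is always feasible. Problem (2) is a separable allocation problem with one constraint. The next theorem shows that it captures the minimax problem over graphs and correlation matrices.

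**Theorem 3.1.** *Let $\varepsilon>0$.*

*(i) For every $z$, $\ N_{\rm fix}(10\varepsilon)\le4\,\Phi(\varepsilon)$.*

*(ii) Under Assumption 1, $\ N_{\rm fix}(\beta\varepsilon/3)\ge\Phi(\varepsilon)/4$.*

Appendix A.2 gives the proof.

The design in part (i) links moment $j$ to the $d_j$ leading moments. It also links $j$ to about $d_j$ others, drawn with probabilities proportional to their contributions. Some realization of this graph works for all $T$ at once.

For part (ii), suppose that moment $j$ has about $d_j$ links. Positive semidefiniteness leaves room to raise all of its unknown correlations by an amount of order $d_j^{-1/2}$. Up to constants, the resulting change in the variance is at least the $j$-th term of the constraint in (2). The main step is to arrange that this change starts from exact cancellation, where a variance of $\varepsilon^2$ moves the standard error by $\varepsilon$.

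## 4 Randomized and Sequential Designs

### 4.1 The Required Budget

Let $A_\varepsilon(k)=\sum_{k<j\le p_\varepsilon}z_j^{2/3}$, and define
$$\Psi(\varepsilon)=\min_{k\in\{0,1,2,\dots\}}\Big\{k^2+\frac{A_\varepsilon(k)^3}{\varepsilon^2}\Big\}. \tag{3}$$

**Theorem 4.1.** *Let $\varepsilon>0$.*

*(i) For every $z$, $\ N_{\rm ran}(10\varepsilon)\le20\,\Psi(\varepsilon)$.*

*(ii) Under Assumption 1, $\ N_{\rm seq}(\beta\varepsilon/2)\ge\Psi(\varepsilon)/34$.*

Appendix A.3 gives the proof.

The design in part (i) chooses all pairs before seeing any correlation, while part (ii) covers every sequential rule. Under Assumption 1, requesting all correlations at once therefore loses only constant factors. The proofs of Theorems 3.1(ii) and 4.1(ii) use only the excess. A researcher who cares only about the upper bound thus faces the same costs.

### 4.2 Implementation

Let $k$ attain the minimum in (3). Set $\delta_j=\varepsilon^{-2}A_\varepsilon(k)^2z_j^{2/3}$ for $k<j\le p_\varepsilon$. The design in Theorem 4.1(i) has four steps.

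1. For $b=2,4,8,\dots$, form the class $C_b=\{j: b/2<\delta_j\le b\}$. Discard the moments $j>k$ that belong to no class.
2. Pad each nonempty class with dummy moments of contribution zero until it has $g_b b$ members, where $g_b=\lceil|C_b|/b\rceil$. Order the members uniformly at random and cut the list into blocks $B_{b,1},\dots,B_{b,g_b}$ of size $b$. Call $B_{b,1}$ the reference block.
3. For each $b$ and each $l\ge2$, learn all correlations within $B_{b,1}\cup B_{b,l}$.
4. Learn all correlations within the *core*, which consists of moments $1,\dots,k$ and all reference blocks.

Pairs involving a dummy are skipped.

This design yields valid bounds without a semidefinite program. Write $T_{ij}=v_i'v_j$ with unit vectors $v_j$, and put $w_B=\sum_{j\in B}z_jv_j$. Define
$$\sigma_0=\Big\|\sum_{j\le k}z_jv_j+\sum_b g_b\,w_{B_{b,1}}\Big\|,\qquad \rho=\sum_b\sum_{l\ge2}\|w_{B_{b,l}}-w_{B_{b,1}}\|+\sum_{j\ \rm discarded}z_j. \tag{4}$$
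Both quantities are explicit continuous functions of the learned correlations. The proof shows that $[\sigma_0-\rho,\sigma_0+\rho]$ always contains the sharp bounds and has expected length at most $10\varepsilon$.

### 4.3 The Value of Randomization

The formulas (2) and (3) can be far apart. The next theorem says how far.

**Theorem 4.2.** *(i) Under Assumption 1, for every $\varepsilon>0$,*
$$N_{\rm fix}(10\varepsilon)\le724\,N_{\rm seq}(\beta\varepsilon/2)^{3/2}.$$

*(ii) For an integer $k\ge2$, let $k$ contributions equal $1$ and let the other $k^2$ equal $k^{-2}$. Then $\gamma\le1/2$,*
$$N_{\rm fix}(1/7)\ge k^3/32,\qquad\text{and}\qquad N_{\rm ran}(\varepsilon)\le20(1+100\varepsilon^{-2})\,k^2\quad\text{for every }\varepsilon>0 .$$

Appendix A.4 gives the proof.

Letting $k\to\infty$ in part (ii) shows that the exponent $3/2$ cannot be lowered, whatever constants are used in part (i). In that example, a fixed design must give order $k$ links to a constant fraction of the small moments. A randomized design compares them with a small random reference block and links only that block to the large moments.

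## 5 Exact Constants for Equal Contributions

We now limit the number of links per moment and take the excess as the criterion.

**Theorem 5.1.** *Let $z_j=1/p$ for all $j$, and fix an integer $d\ge3$. Consider designs whose graphs always have maximum degree at most $d$. Let $V_{\rm fix}$, $V_{\rm ran}$, and $V_{\rm seq}$ be the infimum, over such designs of each type, of $\sup_T E[\overline\sigma(G,T)-\sigma(T)]$. Then*
$$\lim_{p\to\infty}V_{\rm fix}=\frac{2(d-1)^{1/4}}{1+\sqrt{d-1}}\qquad\text{and}\qquad\lim_{p\to\infty}V_{\rm ran}=\lim_{p\to\infty}V_{\rm seq}=\frac1{\sqrt{d+1}}.$$

Appendix A.5 gives the proof.

For a fixed graph, the largest excess over $T$ equals the largest width, so the first limit is also the minimax width. It is attained by nearly Ramanujan graphs. These are $d$-regular graphs whose adjacency eigenvalues, apart from one equal to $d$, are at most $2\sqrt{d-1}+o(1)$ in absolute value. The second limit is attained by random disjoint blocks of size $d+1$.

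The two optimal designs are very different. The best fixed graph is an optimal expander, while the best random graph is disconnected. A limiting excess of at most $1/4$ requires $d=3843$ with the former and $d=15$ with the latter.

## 6 Illustrations

### 6.1 Flat and Polynomially Decaying Contributions

We write $\asymp$ for equality up to constant factors.

**Proposition 6.1.** *(i) Fix $\bar\gamma<1$. Let $z_2=\cdots=z_p=1/(p-1)$ and $1/(p-1)\le z_1\le\bar\gamma$. For $\varepsilon\le\sqrt{1-\bar\gamma^2}/6$, with constants depending only on $\bar\gamma$,*
$$N_{\rm fix}(\varepsilon)\asymp\min\{p^2,\,p\,\varepsilon^{-4}\},\qquad N_{\rm ran}(\varepsilon)\asymp N_{\rm seq}(\varepsilon)\asymp\min\{p^2,\,p\,\varepsilon^{-2}\}.$$

*(ii) Let $z_j=(j+j_0)^{-a}$, where $a>1$, $a\ne3/2$, and $j_0\ge0$ are fixed with $z_1<z_2+z_3$. Let $\varepsilon\to0$, with $p$ large enough that $\sum_{j>p}(j+j_0)^{-a}\le\varepsilon/10$. Then*
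$$N_{\rm fix}(\varepsilon)\asymp\varepsilon^{-\frac1{a-1}-\frac2{2a-1}},\qquad N_{\rm ran}(\varepsilon)\asymp N_{\rm seq}(\varepsilon)\asymp\varepsilon^{-\max\left\{\frac1{a-1},\,\frac4{2a-1}\right\}}.$$

Appendix A.6 gives the proof.

Table 1 compares these costs with the obvious strategy of learning every correlation among the $p_\varepsilon$ leading moments. That strategy has the wrong order even when the contributions decay quickly.

**Table 1.** The exponent $e$ in a budget of order $\varepsilon^{-e}$, for $z_j=(j+j_0)^{-a}$.

| $a$ | All pairs among leading moments | Best fixed | Best randomized or sequential |
|---|---|---|---|
| $5/4$ | $8$ | $16/3$ | $4$ |
| $2$ | $2$ | $5/3$ | $4/3$ |
| $3$ | $1$ | $9/10$ | $4/5$ |

### 6.2 A Dominant Moment

When Assumption 1 fails, the fourth power in Proposition 6.1(i) cannot occur.

**Proposition 6.2.** *If $z_1\ge z_2+\cdots+z_p$ and $0<\varepsilon\le Z$, then $N_{\rm fix}(\varepsilon)\le5pZ^2/\varepsilon^2$.*

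Appendix A.7 gives the proof.

Consider again $z_2=\cdots=z_p=1/(p-1)$, with $\varepsilon$ small and $p$ large. For each fixed $z_1<1$, a fixed design needs order $\varepsilon^{-4}$ links per moment. For each fixed $z_1\ge1$, order $\varepsilon^{-2}$ is enough. The change occurs exactly at the boundary of the polygon condition of CST.

## 7 Summary and Discussion

Under the strict polygon condition, the cost of tightening standard error bounds can be read from the marginal contributions, up to constant factors in the cost and the width. Formula (2) applies to fixed designs and formula (3) to randomized and sequential designs. Randomization can reduce the cost from order $m^{3/2}$ to order $m$, and no further.

The analysis has several limits.

- Correlations are learned without error and at equal cost, and the loadings are held fixed.
- The criterion is the worst case over $T$. The constants in Sections 3 and 4 are not optimized, and they are too large to prescribe a budget when $p$ is small.
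- We do not characterize the cost for each $z$ when one moment dominates.
- Theorem 5.1 limits links per moment rather than their total, and its randomized constant concerns the excess only.
- We require bounds that hold with certainty. An estimate of $\sigma$ that may fail with small probability is a different target, which can be met by sampling a number of pairs independent of $p$.

# Appendix

## A Proofs

### A.1 Preliminaries

We represent $T$ by unit vectors with $T_{ij}=v_i'v_j$, so that $\sigma(T)=\|\sum_jz_jv_j\|$. For a graph $G$, let $D_j$ be one plus the degree of $j$. We write $r=p_\varepsilon$ and $t=t_\varepsilon$. The vector of ones is $\mathbf 1$, the $j$-th coordinate vector is $e_j$, and $J=\mathbf 1\mathbf 1'$.

If $r=0$, then $Z\le\varepsilon$ and $\Phi(\varepsilon)=\Psi(\varepsilon)=0$, and the empty graph has width at most $\varepsilon$. Conversely, under Assumption 1 the empty graph has largest excess $Z$, so a budget of zero can guarantee excess at most $\varepsilon$ only if $r=0$. In proving Theorems 3.1, 4.1, and 4.2(i), we may therefore assume that $r\ge1$, and in the lower-bound arguments that the budget satisfies $m\ge1$.

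**Lemma A.1.** *Suppose that Assumption 1 holds. Let $P,\tilde P\succeq0$ agree on $G$ and on the diagonal, with $P_{jj}\le1$ for all $j$. Then there are correlation matrices $T,\tilde T$ that agree on $G$ and satisfy*
$$\sigma(T)^2=\beta^2z'Pz,\qquad\sigma(\tilde T)^2=\beta^2z'\tilde Pz.$$
*The matrix $T$ depends only on $z$ and $P$.*

*Proof.* Let $\omega_j=(1-\beta^2P_{jj})^{1/2}\in[\gamma,1]$. For every $j$,
$$z_j\omega_j\le z_j\le\gamma\sum_{i\ne j}z_i\le\sum_{i\ne j}z_i\omega_i.$$
Applying (1) to the contributions $z_j\omega_j$ gives $Q\succeq0$ with $Q_{jj}=\omega_j^2$ and $z'Qz=0$. Take $T=\beta^2P+Q$ and $\tilde T=\beta^2\tilde P+Q$. ∎

The next lemma uses the random-order argument behind the Caro–Wei bound on independent sets (see Alon and Spencer, 2016).

**Lemma A.2.** *For every graph $G$ there is a correlation matrix $C$ that vanishes on $G$ and satisfies $(y'Cy)^{1/2}\ge\sum_jy_jD_j^{-1/2}$ for all $y\in\mathbb R^p$.*

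*Proof.* Order the vertices uniformly at random. Let $X_j=\sqrt{D_j}$ if $j$ precedes all its neighbors, and let $X_j=0$ otherwise. Then $EX_j^2=1$, $EX_j=D_j^{-1/2}$, and $X_iX_j=0$ on edges. Take $C=E[XX']$ and use $E[(y'X)^2]\ge(E[y'X])^2$. ∎

### A.2 Proof of Theorem 3.1

**Part (i).** Let $\|U\|_{\infty\to1}$ be the maximum of $x'U\tilde x$ over sign vectors $x,\tilde x$. We use two known inequalities. Grothendieck's inequality, with the constant of Krivine (1979), gives
$$\Big|\sum_{i,j}U_{ij}T_{ij}\Big|\le2\|U\|_{\infty\to1} \tag{5}$$
for every real matrix $U$ and correlation matrix $T$. If $U$ has independent mean-zero entries, Corollary 2 of Gittens and Tropp (2009) gives
$$E\|U\|_{\infty\to1}\le2\sum_j\Big(\sum_i EU_{ij}^2\Big)^{1/2}+2\sum_i\Big(\sum_j EU_{ij}^2\Big)^{1/2}. \tag{6}$$

Let $(d_j)$ attain the minimum in (2). For distinct $i,j\le r$, set
$$\pi_j(i)=\begin{cases}1,&i\le d_j,\\ \min\{1,\ d_jz_i/t(d_j)\},&i>d_j,\end{cases}\qquad \pi_{ij}=\max\{\pi_j(i),\pi_i(j)\}>0.$$
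Include the pairs in $G$ independently with probabilities $\pi_{ij}$, and let $\xi_{ij}$ be the inclusion indicators. The expected number of edges is at most $\sum_j2d_j=2\Phi(\varepsilon)$.

Let $U_{ij}=z_iz_j(\xi_{ij}/\pi_{ij}-1)$ for $i<j\le r$, and let $U_{ij}=0$ otherwise. The variances in row $j$ and column $j$ of $U$ together sum to
$$z_j^2\sum_{i\le r,\ i\ne j}z_i^2\Big(\frac1{\pi_{ij}}-1\Big)\le z_j^2\sum_{d_j<i\le r}\frac{z_i\,t(d_j)}{d_j}=\frac{z_j^2\,t(d_j)^2}{d_j}.$$
By (6) and the constraint in (2), $E\|U\|_{\infty\to1}\le4\varepsilon^2$. A nonnegative variable exceeds twice its mean with probability strictly below $1/2$. Some realization therefore has at most $4\Phi(\varepsilon)$ edges and $\|U\|_{\infty\to1}\le8\varepsilon^2$.

Fix this realization and let $y=(z_1,\dots,z_r,0,\dots,0)'$. If $T$ and $\tilde T$ agree on $G$, then $\xi_{ij}(T_{ij}-\tilde T_{ij})=0$. Hence (5) gives
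$$|y'(T-\tilde T)y|=2\Big|\sum_{i,j}U_{ij}(T_{ij}-\tilde T_{ij})\Big|\le8\|U\|_{\infty\to1}\le64\varepsilon^2.$$
So $(y'Ty)^{1/2}$ and $(y'\tilde Ty)^{1/2}$ differ by at most $8\varepsilon$. Replacing $y$ by $z$ changes each of them by at most $\varepsilon$. The width is thus at most $10\varepsilon$.

**Part (ii).** Let $G$ have at most $m$ edges and excess at most $\beta\varepsilon/3$ for every $T$. Let $M$ be its adjacency matrix plus the identity. Let $u_j=\sum_i(1-M_{ij})z_i$ be the total contribution of the other moments not linked to $j$. Define
$$\bar a_j=\begin{cases}\min\{D_j^{-1/2},\ \varepsilon/u_j\},&u_j\ge\varepsilon,\\ 0,&u_j<\varepsilon.\end{cases}$$

*Step 1.* We claim that
$$\sum_jz_j\bar a_ju_j<\varepsilon^2. \tag{7}$$
Suppose not. Multiply $\bar a$ by a factor in $(0,1]$ to obtain $a$ with $\sum_jz_ja_ju_j=\varepsilon^2$. Since $u_j\ge\varepsilon$ whenever $a_j>0$, we have $\sum_jz_ja_j\le\varepsilon$. Define
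$$\Delta_{ij}=(a_i+a_j)(1-M_{ij}),\qquad h=\Delta z.$$
The matrix $\Delta$ vanishes on $G$ and on the diagonal. Moreover,
$$z'\Delta z=2\varepsilon^2,\qquad 0\le h_j\le a_ju_j+\sum_iz_ia_i\le2\varepsilon.$$

We first write $\Delta$ as a difference of Gram matrices, using the standard factorization of a sparse matrix. In $\mathbb R^{1+p}$, let $x_j=(1,e_j)$ and $y_j=a_j(1,-Me_j)$. Then
$$x_i'y_j=a_j(1-M_{ij}),\qquad\|x_j\|^2=2,\qquad\|y_j\|^2=a_j^2(1+D_j)\le2.$$
Let $L^{\pm}$ be one half of the Gram matrix of the vectors $x_j\pm y_j$. Then $L^+-L^-=\Delta$. Since $x_j'y_j=0$, we also have $L^-_{jj}\le2$.

We next modify $L^-$ so that it gives exact cancellation. Let
$$H=\frac{hh'}{2\varepsilon^2},\qquad\Pi=I-\frac{z\mathbf 1'}{Z},\qquad P=\Pi'(L^-+H)\Pi\succeq0.$$
Since $\Pi z=0$, we have $z'Pz=0$. Since $(\Delta-H)z=0$, we have $\Pi'(\Delta-H)\Pi=\Delta-H$, and therefore
$$P+\Delta=\Pi'L^+\Pi+H\succeq0.$$
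Because $H_{jj}\le2$, the matrix $L^-+H$ is the Gram matrix of vectors of length at most $2$. The matrix $P$ is the Gram matrix of the same vectors minus their $z$-weighted average, so $P_{jj}\le16$.

Apply Lemma A.1 to $P/16$ and $(P+\Delta)/16$. It gives correlation matrices that agree on $G$, with $\sigma(T)=0$ and $\sigma(\tilde T)=\sqrt2\,\beta\varepsilon/4>\beta\varepsilon/3$. This contradiction proves (7).

*Step 2.* We turn (7) into a feasible point of (2). Let $\tau(d)=\sum_{i>d}z_i$, and define the nonincreasing function
$$f(d)=\begin{cases}\min\{\tau(d)/\sqrt d,\ \varepsilon\},&\tau(d)\ge\varepsilon,\\0,&\tau(d)<\varepsilon.\end{cases}$$
Since $u_j\ge\tau(D_j)$, we have $\bar a_ju_j\ge f(D_j)$. Let $d_1\ge\cdots\ge d_p$ be the numbers $D_j$ in decreasing order. The rearrangement inequality and (7) give
$$\sum_jz_jf(d_j)\le\sum_jz_jf(D_j)<\varepsilon^2. \tag{8}$$

The indices with $f(d_j)=\varepsilon$ form a final segment of $\{1,\dots,p\}$. By (8) their total contribution is below $\varepsilon$, so they all exceed $r$. For each $j\le r$ there are thus two possibilities. If $\tau(d_j)<\varepsilon$, then $d_j\ge r$ and $t(d_j)=0$. Otherwise $f(d_j)=\tau(d_j)/\sqrt{d_j}\ge t(d_j)/\sqrt{d_j}$. By (8), $(d_j)_{j\le r}$ is feasible in (2), and so $\Phi(\varepsilon)\le r+2m$.

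Finally, suppose that $r>2m$. At most $2m$ vertices have a neighbor, so $d_r=1$ and $f(1)<\varepsilon$. This forces $\tau(1)<\varepsilon$ and $r\le1$, a contradiction. Hence $r\le2m$ and $\Phi(\varepsilon)\le4m$. ∎

### A.3 Proof of Theorem 4.1

**Part (i).** Use the design of Section 4.2. The minimizer in (3) satisfies $k\le r$. If $k=r$, the design has at most $k^2/2$ edges and width at most $2\varepsilon$. Suppose that $k<r$, and let $\bar\delta=\sum_j\delta_j=A_\varepsilon(k)^3/\varepsilon^2$. Then
$$\Psi(\varepsilon)=k^2+\bar\delta,\qquad z_j=\varepsilon\,\delta_j^{3/2}/\bar\delta\quad(k<j\le r),\qquad b|C_b|\le2\sum_{j\in C_b}\delta_j. \tag{9}$$

We first count edges. The reference block of class $b$ contains at most $\min\{b,|C_b|\}\le\min\{b,2\bar\delta/b\}$ real moments. Summing two geometric series shows that the core has at most $k+4\sqrt{2\bar\delta}$ real moments. By the Cauchy–Schwarz inequality it contains at most $\frac{33}2(k^2+\bar\delta)$ pairs. The other learned pairs number at most $\frac32\sum_bb|C_b|\le3\bar\delta$. The total is at most $20\Psi(\varepsilon)$.

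We next bound the width. We have the identity
$$\sum_jz_jv_j=\Big(\sum_{j\le k}z_jv_j+\sum_bg_bw_{B_{b,1}}\Big)+\sum_b\sum_{l\ge2}(w_{B_{b,l}}-w_{B_{b,1}})+\sum_{j\ \rm discarded}z_jv_j.$$
It gives $|\sigma(T)-\sigma_0|\le\rho$. The quantities in (4) depend only on learned entries, so the same inequality holds for every $\tilde T$ that agrees with $T$ on $G$. The width is therefore at most $2\rho$.

The bound on $E\rho$ is a version of Maurey's sampling argument (Pisier, 1981). Let $\zeta_b=\varepsilon b^{3/2}/\bar\delta$, which bounds the contributions in $C_b$ by (9). Pair the $i$-th member of $B_{b,l}$ with the $i$-th member of $B_{b,1}$. Then $w_{B_{b,l}}-w_{B_{b,1}}$ is a sum of $b$ differences, each of length at most $2\zeta_b$. Swapping one pair preserves the distribution and reverses only that difference, so distinct differences are orthogonal in expectation. Thus $E\|w_{B_{b,l}}-w_{B_{b,1}}\|\le2\zeta_b\sqrt b$.

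Since $g_b-1\le|C_b|/b$, class $b$ adds to $E\rho$ at most
$$\frac{2\zeta_b|C_b|}{\sqrt b}=\frac{2\varepsilon\, b|C_b|}{\bar\delta}\le\frac{4\varepsilon}{\bar\delta}\sum_{j\in C_b}\delta_j.$$
A discarded moment $j\le r$ has $\delta_j\le1$, so $z_j\le\varepsilon\delta_j/\bar\delta$. The moments after $r$ add at most $\varepsilon$. Hence $E\rho\le5\varepsilon$, and the expected width is at most $10\varepsilon$.

**Part (ii).** The next lemma gives $\Psi(\varepsilon)\le30m+4m$, which is the claim.

**Lemma A.3.** *Under Assumption 1, suppose that a sequential design with budget $m\ge1$ has expected excess at most $\beta\varepsilon/2$ for every $T$. Let $k=\lfloor2+\sqrt{4+8m}\rfloor$. Then*
$$8m\le k^2\le30m,\qquad r\le8m,\qquad A_\varepsilon(k)^3\le4m\varepsilon^2.$$

*Proof.* The first claim follows from $\sqrt{8m}\le k\le(2+\sqrt{12})\sqrt m$. If $k\ge r$, the other two are immediate. Assume that $k<r$.

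We construct one correlation matrix that is unfavorable for all graphs with at most $m$ edges. Flatten the leading contributions by setting $y_j=\min\{z_j,z_{k+1}\}$, and let $\Gamma=\operatorname{diag}(y_j/z_j)$. Let $T_0$ be the matrix that Lemma A.1 assigns to $P=\Gamma^2$. Then $\sigma(T_0)=\beta\|y\|$.

Take any $G$ with at most $m$ edges, and let $S(G)=\sum_jy_jD_j^{-1/2}$. Apply Lemma A.1 with $\tilde P=\Gamma C\Gamma$, where $C$ is given by Lemma A.2. This yields $\overline\sigma(G,T_0)\ge\beta S(G)$.

Every integer $s$ with $k<s\le p$ satisfies $s^2\ge4s+8m$. By Jensen's inequality,
$$\sum_{j\le s}D_j^{-1/2}\ge\frac{s}{\sqrt{1+2m/s}}\ge2\sqrt s.$$
The vector $y$ is a combination of the indicator vectors of $\{1,\dots,s\}$, for $s>k$, with nonnegative coefficients $c_s=y_s-y_{s+1}$, where $y_{p+1}=0$. The triangle inequality then gives $S(G)\ge2\sum_sc_s\sqrt s\ge2\|y\|$. Therefore
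$$\overline\sigma(G,T_0)-\sigma(T_0)\ge\beta S(G)/2.$$

Now run the sequential design with $T_0$ as the truth. Its expected excess is at most $\beta\varepsilon/2$, so one of its possible graphs has $S(G)\le\varepsilon$. For this graph,
$$\sum_{j>k}z_jD_j^{-1/2}\le\varepsilon.$$
All but at most $2m$ indices have $D_j=1$. Hence $\sum_{j>k+2m}z_j\le\varepsilon$, and $r\le k+2m\le8m$. Finally, Hölder's inequality gives
$$A_\varepsilon(k)^3\le\Big(\sum_{k<j\le r}z_jD_j^{-1/2}\Big)^2\sum_{k<j\le r}D_j\le\varepsilon^2(r-k+2m)\le4m\varepsilon^2.\qquad∎$$

### A.4 Proof of Theorem 4.2

**Part (i).** Let $m=N_{\rm seq}(\beta\varepsilon/2)$. Take $k$ from Lemma A.3 and write $A=A_\varepsilon(k)$. By Theorem 3.1(i), it suffices to show that $\Phi(\varepsilon)\le181m^{3/2}$. If $r\le2k$, then $\Phi(\varepsilon)\le r^2\le120m$.

Suppose that $r>2k$, and let $t_0=t(2k)$. Since $kz_{2k}^{2/3}\le A$ and $t_0\le z_{2k}^{1/3}A$, we have $t_0^2\le A^3/k$. Set
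$$d_j=r\quad(j\le2k),\qquad d_j=2k+\big\lfloor\varepsilon^{-4}t_0^2A^2z_j^{2/3}\big\rfloor\quad(2k<j\le r).$$
The terms with $j\le2k$ in the constraint of (2) vanish. For the others, $t(d_j)\le t_0$ and $d_j\ge\varepsilon^{-4}t_0^2A^2z_j^{2/3}$, so the $j$-th term is at most $\varepsilon^2z_j^{2/3}/A$. The point is therefore feasible. By Lemma A.3,
$$\Phi(\varepsilon)\le4kr+\frac{A^6}{k\varepsilon^4}\le32km+\frac{16m^2}{k}\le\Big(32\sqrt{30}+\frac{16}{\sqrt8}\Big)m^{3/2}\le181m^{3/2}.$$

**Part (ii).** Here $\gamma=1/k$. For every $\varepsilon$ we have $A_\varepsilon(k)\le k^{2/3}$, so $\Psi(\varepsilon)\le k^2(1+\varepsilon^{-2})$. Theorem 4.1(i) gives the bound on $N_{\rm ran}$.

For fixed designs, take $\varepsilon=1/2$. At least $k^2/2$ small moments have index at most $p_\varepsilon$. Each of them with $d_j\le k/2$ has $t(d_j)\ge k/2$, and so adds at least $k^{-2}\sqrt{k/2}\ge k^{-2}$ to the constraint in (2). There can be at most $k^2/4$ such moments. At least $k^2/4$ others have $d_j>k/2$, so $\Phi(1/2)\ge k^3/8$. Since $\beta/6\ge\sqrt3/12>1/7$, Theorem 3.1(ii) gives $N_{\rm fix}(1/7)\ge k^3/32$. ∎

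### A.5 Proof of Theorem 5.1

**Randomized and sequential designs.** Let $T=I$, so that $\sigma(T)=p^{-1/2}$. By Lemma A.2, every graph of maximum degree at most $d$ has $\overline\sigma(G,I)\ge(d+1)^{-1/2}$. Thus $V_{\rm seq}\ge(d+1)^{-1/2}-p^{-1/2}$.

For the upper bound, form uniformly random disjoint blocks of size $b=d+1$, leaving at most $d$ moments over. Learn all correlations within blocks. The norm of each block sum is then known, so
$$\overline\sigma(G,T)\le\frac1p\sum_B\Big\|\sum_{j\in B}v_j\Big\|+\frac dp.$$
Each block is a simple random sample. Its mean has expected squared distance at most $1/b$ from $p^{-1}\sum_jv_j$, whose norm is $\sigma(T)$. Hence $V_{\rm seq}\le V_{\rm ran}\le b^{-1/2}+d/p$.

**Fixed designs, upper bound.** Let $G$ be $d$-regular with adjacency matrix $M_0$. Suppose that the eigenvalues of $M_0$ on $\mathbf 1^\perp$ are at most $\lambda$ in absolute value. Then
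$$-\lambda(I-J/p)\preceq M_0-dJ/p\preceq\lambda(I-J/p).$$
Taking the trace against $T/p$ gives
$$\big|p^{-1}\operatorname{tr}(M_0T)-d\,\sigma(T)^2\big|\le\lambda\big(1-\sigma(T)^2\big).$$
Let $\tilde T$ agree with $T$ on $G$, and suppose that $g=\sigma(\tilde T)^2-\sigma(T)^2\ge0$. The two traces are equal, so
$$dg\le\lambda\big(2-\sigma(T)^2-\sigma(\tilde T)^2\big)\le\lambda(2-g).$$
Hence $\sigma(\tilde T)-\sigma(T)\le\sqrt g\le\sqrt{2\lambda/(d+\lambda)}$.

For fixed $d\ge3$ and even $p\to\infty$, there are $d$-regular graphs with $\lambda=2\sqrt{d-1}+o(1)$ (Friedman, 2008; Bordenave, 2020). Substituting this value gives the stated constant. For odd $p$, leave one moment unlinked, which adds at most $2/p$.

**Fixed designs, lower bound.** Let $q=d-1$ and $\kappa_0=(q+1)/(2\sqrt q)>1$. The stated constant equals $\sqrt{2/(\kappa_0+1)}$. Fix $\kappa>\kappa_0$ and $K>0$, and let $G$ be any graph of maximum degree at most $d$.

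*Step 1: a semidefinite program.* Minimize $s+Kz'Pz$ over $s\in\mathbb R$ and $P,Q\succeq0$, subject to
$$P_{jj}\le s\ \text{ for all }j,\qquad P_{ij}-Q_{ij}=1\ \text{ on }G\text{ and on the diagonal}.$$
The point $(s,P,Q)=(3,I+J,I)$ is strictly feasible. The infimum therefore equals the value of the dual program, which is attained:
$$\max\ \mathbf 1'Y\mathbf 1\qquad\text{subject to}\qquad 0\preceq Y\preceq\Lambda+Kzz'.$$
Here $Y$ is symmetric and supported on $G$ and the diagonal, and $\Lambda$ is a nonnegative diagonal matrix with trace one.

Take a dual solution and define
$$\tilde\Lambda=\Lambda+\frac{I}{Kp},\qquad u=\tilde\Lambda^{-1/2}z,\qquad B=2\tilde\Lambda^{-1/2}Y\tilde\Lambda^{-1/2}-I.$$
Let $\mu$ be the largest eigenvalue of $B$. Then
$$-I\preceq B\preceq I+2Kuu',\qquad u_j^2\le K/p,\qquad\mathbf 1'Y\mathbf 1\le(1+1/K)\frac{\mu+1}2. \tag{10}$$

*Step 2: $\mu<\kappa$ for all large $p$, uniformly in $G$.* This is a bound of Alon–Boppana type (Nilli, 1991). The entries of $B$ may have either sign, so we use the Chebyshev polynomial method for graph diameters (Chung, Faber, and Manteuffel, 1994).

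Let $\theta=\kappa-1$. Since $\kappa+\sqrt{\kappa^2-1}>\kappa_0+\sqrt{\kappa_0^2-1}=\sqrt q$, we can fix $n$ with
$$\tfrac14\big(\kappa+\sqrt{\kappa^2-1}\big)^{2n}>(2+4/\theta)\cdot3q^n. \tag{11}$$
A ball of radius $n$ in $G$ has at most $3q^n$ vertices. Take $p$ so large that $6K^2q^n/p\le\theta/2$. By (10) and the Cauchy–Schwarz inequality, every vector $x$ supported on such a ball satisfies
$$x'(B-I)x\le\tfrac\theta2\|x\|^2. \tag{12}$$

Suppose that $\mu\ge\kappa$, and let $\phi$ be a unit eigenvector for $\mu$. By (10) and interlacing, all other eigenvalues lie in $[-1,1]$. Let $\mathsf C_n$ be the Chebyshev polynomial of degree $n$. It is bounded by one in absolute value on $[-1,1]$, and
$$\alpha:=\mathsf C_n(\mu)\ge\tfrac12\big(\kappa+\sqrt{\kappa^2-1}\big)^n.$$
The vector $x=\mathsf C_n(B)e_j$ is supported on the ball of radius $n$ around $j$. It has the form $x=\alpha\phi_j\phi+w$, with $w\perp\phi$ and $\|w\|\le1$. Inequality (12) gives
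$$\theta\alpha^2\phi_j^2-2\le x'(B-I)x\le\tfrac\theta2(\alpha^2\phi_j^2+1).$$
Thus $\alpha^2\phi_j^2\le1+4/\theta$ and $\|x\|^2\le2+4/\theta$. Applying the Cauchy–Schwarz inequality on the support of $x$,
$$\alpha^2\phi_j^2=(x'\phi)^2\le(2+4/\theta)\sum_{i:\ \operatorname{dist}(i,j)\le n}\phi_i^2.$$
Summing over $j$ gives $\alpha^2\le(2+4/\theta)\cdot3q^n$, which contradicts (11).

*Step 3: two indistinguishable matrices.* Let $s^*=(1+1/K)(\kappa+1)/2$. By (10) and Step 2, the value of the program is below $s^*$. Some feasible $P,Q$ therefore satisfy $P_{jj}\le s^*$ and $z'Pz\le s^*/K$. Let $\Omega=\operatorname{diag}(1-P_{jj}/s^*)$, and set
$$T=P/s^*+\Omega,\qquad\tilde T=(J+Q)/s^*+\Omega.$$
These are correlation matrices that agree on $G$. They satisfy $\sigma(T)^2\le1/K+1/p$ and $\sigma(\tilde T)^2\ge1/s^*$. Hence $\liminf_pV_{\rm fix}\ge(s^*)^{-1/2}-K^{-1/2}$. Let $K\to\infty$ and $\kappa\downarrow\kappa_0$. ∎

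### A.6 Proof of Proposition 6.1

By Theorems 3.1 and 4.1, it suffices to find the orders of $\Phi$ and $\Psi$. Let $\bar d=2\Phi(\varepsilon)/r$. At the optimum in (2), at least $r/2$ indices have $d_j\le\bar d$. Hence
$$\frac r2\,z_r\,\frac{t(\bar d)}{\sqrt{\bar d}}\le\varepsilon^2. \tag{13}$$

**Part (i).** It is enough to treat $\varepsilon\le1/2$, for which $r\ge p/2$. The choice $d_1=p$ and $d_j=\min\{p,\lceil\varepsilon^{-4}\rceil\}$ for $j\ge2$ is feasible in (2). Conversely, either $\bar d>r/2$, or $t(\bar d)\ge1/4$ and (13) gives $\bar d\ge\varepsilon^{-4}/256$. Thus $\Phi(\varepsilon)\asymp\min\{p^2,p\varepsilon^{-4}\}$.

In (3), the choices $k=1$ and $k=p$ give the upper bound. For the lower bound, either $k>r/2$, or $A_\varepsilon(k)^3\ge(r/2)^3/p^2\ge p/64$. Thus $\Psi(\varepsilon)\asymp\min\{p^2,p\varepsilon^{-2}\}$.

**Part (ii).** Here $\beta$ is bounded away from zero and $r^{1-a}\asymp\varepsilon$. Also $t(d)=O(d^{1-a})$ for $d\ge1$, and $t(d)\asymp d^{1-a}$ for $1\le d\le r/2$. Let $d^*=\varepsilon^{-2/(2a-1)}$, and note that $d^*=O(r)$.

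Either $\bar d>r/2$, or (13) gives $\bar d^{\,1/2-a}=O(\varepsilon)$. In both cases $\bar d$ is at least a constant times $d^*$. Conversely, let $\nu=2a/(2a+1)<1$ and take $d_j=\lceil L\,d^*(r/j)^\nu\rceil$ for a constant $L$. Then $\sum_{j\le r}d_j=O(rd^*)$. The sum in the constraint of (2) is at most a constant, independent of $L$, times
$$L^{1/2-a}\,\varepsilon\,r^{-a}\sum_{j\le r}(r/j)^\nu\asymp L^{1/2-a}\varepsilon^2.$$
This point is feasible for large $L$, so $\Phi(\varepsilon)\asymp rd^*$.

In (3), any $k>r/2$ costs at least $r^2/4$. For $k\le r/2$, the quantity $A_\varepsilon(k)^3$ has order $r^{3-2a}$ if $a<3/2$, and order $(k+1)^{3-2a}$ if $a>3/2$. In the first case $\Psi(\varepsilon)\asymp\varepsilon^{-2}r^{3-2a}\asymp r$. In the second, the minimum occurs at $k\asymp d^*$, and $\Psi(\varepsilon)\asymp(d^*)^2$. ∎

### A.7 Proof of Proposition 6.2

For $p=2$ one link suffices, so let $p\ge3$. Let $Z_1=Z-z_1$, so that $Z_1\le z_1$ and $2Z_1\le Z$. Put $w=\sum_{j\ge2}z_jv_j$ and
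$$\mathcal L(T)=\sum_{2\le i<j}z_iz_j\|v_i-v_j\|^2=Z_1^2-\|w\|^2.$$
Then
$$\sigma(T)^2=z_1^2+2z_1\sum_{j\ge2}z_jT_{1j}+Z_1^2-\mathcal L(T),\qquad\sigma(T)\ge Z_1-\|w\|\ge\frac{\mathcal L(T)}{Z}. \tag{14}$$

Theorem 1.1 of Batson, Spielman, and Srivastava (2012) states the following. For $c>1$, a weighted graph on $n$ vertices with Laplacian $L$ has a reweighted subgraph with at most $\lceil c(n-1)\rceil$ edges whose Laplacian $\hat L$ satisfies $L\preceq\hat L\preceq\kappa L$, where $\kappa=(\sqrt c+1)^2/(\sqrt c-1)^2$.

Apply this with $c=4Z^2/\varepsilon^2$ to the complete graph on $\{2,\dots,p\}$ with weights $z_iz_j$. Let $G$ consist of the resulting subgraph and all pairs containing moment $1$. It has at most $p(1+c)\le5pZ^2/\varepsilon^2$ edges.

Suppose that $T$ and $\tilde T$ agree on $G$. The reweighted sum of squared distances over the subgraph is the same for both matrices. It lies in $[\mathcal L(T),\kappa\mathcal L(T)]$ and in $[\mathcal L(\tilde T),\kappa\mathcal L(\tilde T)]$. So $\mathcal L(T)$ and $\mathcal L(\tilde T)$ are within a factor $\kappa$ of each other. By (14),
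$$|\sigma(T)^2-\sigma(\tilde T)^2|=|\mathcal L(T)-\mathcal L(\tilde T)|\le\frac{\kappa-1}{\kappa+1}\big(\mathcal L(T)+\mathcal L(\tilde T)\big)\le\frac{2Z}{\sqrt c}\big(\sigma(T)+\sigma(\tilde T)\big).$$
Hence $|\sigma(T)-\sigma(\tilde T)|\le2Z/\sqrt c=\varepsilon$. ∎
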